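# Sharp complexity of the trust-region method with truncated conjugate residual and conjugate gradient steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method (CG) and the conjugate residual method (CR) can both be truncated to compute trust-region steps. Dahito and Orban [*SIAM J. Optim.*, 29 (2019), pp. 1988–2025] observed that CR tends to be cheaper on nonconvex problems. We ask whether the choice of solver can change the order of the worst-case cost of the basic trust-region method. We assume exact arithmetic, exact Hessians, and an objective that is bounded below with bounded and Lipschitz Hessian, and we take the worst case over all dimensions. With a constant forcing term of at most $1/2$, reaching gradient norm $\epsilon$ takes $\Theta(\epsilon^{-12/7})$ iterations with CG and the optimal $\Theta(\epsilon^{-3/2})$ with CR. These orders hold up to a logarithmic factor, which disappears if the forcing term multiplies the smallest gradient norm observed. If the radius is only enlarged in proportion to the step, both solvers need $\Theta(\epsilon^{-2})$ operator-vector products, whereas a hybrid of the two needs $\Theta(\epsilon^{-7/4})$ and has the same iteration order as CR. We also determine the orders for forcing terms proportional to $\|g\|^t$, $0<t\le 1/2$. For the common choice $t=1/2$, CG and CR both need $\Theta(\epsilon^{-2})$ iterations and $\Theta(\epsilon^{-3})$ products.

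**Key words.** unconstrained optimization, trust-region method, conjugate residual method, conjugate gradient method, forcing term, worst-case complexity

**AMS subject classifications.** 49M15, 65F10, 65K05, 90C30, 90C60

## 1. Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1}$$

where $f$ is smooth and may be nonconvex, and we seek $x$ with $\|\nabla f(x)\|\le\epsilon$. The basic trust-region method (Conn, Gould, and Toint (2000)) obtains its steps from

$$\underset{s\in\mathbb R^n}{\text{minimize}}\ m(s):=g^Ts+\tfrac12s^THs\quad\text{subject to }\|s\|\le\Delta,\tag{2}$$

where $g=\nabla f(x)$ and $H=\nabla^2f(x)$. For large $n$, (2) is handed to a Krylov method. That method stops at the boundary, at nonpositive curvature, or when $\|Hs+g\|$ falls below a tolerance. The ratio of the tolerance to $\|g\|$ is the forcing term.

The usual solver is the truncated CG of Toint (1981) and Steihaug (1983). Building on monotonicity results of Fong and Saunders (2012), Dahito and Orban (2019) designed a truncated CR. It saved evaluations and operator-vector products on their nonconvex problems, although it is CG that minimizes $m$.

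The classical analysis does not distinguish the two solvers. It uses only Cauchy decrease and gives $O(\epsilon^{-2})$ iterations, which is sharp for exact steps (Cartis, Gould, and Toint (2010, 2022)). This is also the nonconvex bound in the recent study of the inexact basic method by Sirotenko (2026). The optimal order is $\epsilon^{-3/2}$ (Nesterov and Polyak (2006), Carmon et al. (2020)). Trust-region methods have reached it, sometimes up to a logarithm, by changing the acceptance test and radius update (Curtis, Robinson, and Samadi (2017), Hamad and Hinder (2022)) or by regularizing the model (Curtis et al. (2021)).

We leave the outer method as it is and ask what the inner solver alone does to the worst case. Besides CG and CR, we study a hybrid that follows the CG iterates and monitors the CR residual. Table 1 gives the answer.

**Table 1.** *Exponents $e$ such that the worst-case cost over all dimensions is $\Theta(\epsilon^{-e})$, for a forcing term of order $\|g\|^t$ with $0\le t\le\frac12$, under assumptions A1 and A2 of section 4. The upper bounds on products also require A3. For $t=0$, the upper bounds on iterations carry a factor $\log(1/\epsilon)$ unless A4 holds.*

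| Solver | Iterations | Products | $t=0$ | $t=\frac12$ |
|---|---|---|---|---|
| CG | $\min(2,\frac{12}7(1+t))$ | $2+2t$ | $\frac{12}7,\ 2$ | $2,\ 3$ |
| CR | $\min(2,\frac32(1+t))$ | $2+2t$ | $\frac32,\ 2$ | $2,\ 3$ |
| Hybrid | $\min(2,\frac32(1+t))$ | $\min(2+t,\frac74(1+t))$ | $\frac32,\ \frac74$ | $2,\ \frac52$ |

Thus, with a constant forcing term, the unmodified method has the optimal iteration exponent with CR and does not with CG. With the forcing term $\min(0.1,\sqrt{\|g\|})$ of Dahito and Orban, both solvers can need an order more products than steepest descent needs gradients.

Regularized Newton-CG methods need $O(\epsilon^{-7/4})$ products up to a logarithmic factor (Royer, O'Neill, and Wright (2020), Curtis et al. (2021)). Li and Lin (2023) remove that factor for an accelerated gradient method, which uses $O(\epsilon^{-7/4})$ gradients. The hybrid attains $O(\epsilon^{-7/4})$ products together with $O(\epsilon^{-3/2})$ evaluations, with no logarithm, regularization, or problem constant.

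Closest in spirit is the linesearch method of Liu and Roosta (2022), which is based on MINRES and uses a different inner stopping test and further assumptions. See Rahbarnia, Monnet, and Orban (2026) for a critical discussion of its bounds. Lim and Roosta (2025) relate inner effort to outer complexity on convex problems. The exponent $12/7$ also occurs in the lower bound of Carmon et al. (2021), and we use a chain quadratic as they do. Their bound counts gradient queries, while ours counts outer iterations that each perform many products.

Section 2 collects properties of CR and CG. Section 3 describes the truncated solvers and bounds their decrease and cost. Section 4 proves the upper bounds, section 5 proves the lower bounds, and section 6 concludes.

**Notation.** Norms are Euclidean and arithmetic is exact. The index $j$ counts trust-region iterations and $k$ counts Krylov iterations. We write $a\asymp b$ if $a/b$ stays between positive constants as $\epsilon\to0$.

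## 2. Properties of CR and CG

Let $b=-g\ne0$ and $K_k=\operatorname{span}\{b,Hb,\dots,H^{k-1}b\}$, with $K_0=\{0\}$. The CR iterate $s_k$ minimizes $\|b-Hs\|$ over $K_k$, and the CG iterate $\bar s_k$ minimizes $m$ over $K_k$. Set

$$r_k=b-Hs_k,\qquad \nu_k=\|r_k\|,\qquad\rho_k=\nu_k^2,\qquad\zeta_k=r_k^THr_k,$$

and define $\bar r_k$, $\bar\nu_k$, $\bar\rho_k$ likewise from $\bar s_k$. While the $\zeta_k$ are positive, the CR recurrences generate $s_k$ with one product per iteration. The relations below are essentially classical (Hestenes and Stiefel (1952), Cullum and Greenbaum (1996)). We prove them because $H$ may be indefinite.

**Lemma 1.** *Assume $\zeta_0,\dots,\zeta_{k-1}>0$. Then $H$ is positive definite on $K_k$, and*

$$r_i^THr_l=0\quad(i<l\le k),\qquad r_i^Tr_l=\rho_l\quad(i\le l\le k),\tag{3}$$

$$-m\Big(\sum_{i\le k}c_ir_i\Big)=\sum_{i\le k}\big(c_i\rho_i-\tfrac12c_i^2\zeta_i\big),\tag{4}$$

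$$\bar s_k=\sum_{i<k}\frac{\rho_i}{\zeta_i}r_i,\qquad s_k=\sum_{i<k}\frac{\rho_i-\rho_k}{\zeta_i}r_i.\tag{5}$$

*We have $r_k=0$ if and only if $\bar r_k=0$. Otherwise, $\bar r_0,\dots,\bar r_k$ form an orthogonal basis of $K_{k+1}$, and*

$$r_k=\rho_k\sum_{i\le k}\frac{\bar r_i}{\bar\rho_i},\qquad\frac1{\rho_k}=\sum_{i\le k}\frac1{\bar\rho_i}.\tag{6}$$

*If in addition $\|H\|\le1$, $k\ge1$, and $\zeta_k>0$, then*

$$\rho_{k-1}-\rho_k\ge\zeta_{k-1},\qquad\rho_{k-1}^2/\zeta_{k-1}\ge\bar\rho_{k-1}+\bar\rho_k.\tag{7}$$

*Proof.* The residual $r_l\in K_{l+1}$ is orthogonal to $HK_l$. That space contains $Hr_i$ and $r_i-r_l$ for $i<l$, which gives (3). Hence $r_0,\dots,r_{k-1}$ form a conjugate basis of $K_k$, on which $H$ is positive definite.

Since $b=r_0$, (3) implies (4), and minimizing (4) over $K_k$ gives $\bar s_k$. The coefficients of $s_k$ follow from $r_i^THs_k=r_i^T(b-r_k)=\rho_i-\rho_k$.

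A solution of $Hs=b$ in $K_k$ equals both $s_k$ and $\bar s_k$, which proves the claim on zero residuals. Each $\bar r_i\in K_{i+1}$ is orthogonal to $K_i$. For $i\le k$, we have $\bar r_i-r_k\in HK_k$, so $\bar r_i^Tr_k=\rho_k$. This gives (6).

If $\zeta_k>0$, the compression $T$ of $H$ to $K_{k+1}$ satisfies $0\prec T\preceq I$, and $Hr_{k-1}=Tr_{k-1}$. Therefore $\|Hr_{k-1}\|^2\le\zeta_{k-1}$. The first part of (7) now follows from $\rho_k\le\|r_{k-1}-Hr_{k-1}\|^2$. The second follows by taking norms in $\bar r_{k-1}-\bar r_k=(\rho_{k-1}/\zeta_{k-1})Hr_{k-1}$. ∎

By (6), the CG search direction is a positive multiple of $r_k$. By (3), the norm of a nonnegative combination of the $r_i$ increases with its coefficients. In particular, $\|s_k\|$ and $\|\bar s_k\|$ are nondecreasing, and $\|s_k\|\le\|\bar s_k\|$.

We also need an elementary inequality.

**Lemma 2.** *Let $q\ge2$, $v_1,\dots,v_q>0$, $V_i=v_1+\dots+v_i$, $q'=\lfloor q/2\rfloor$, and $a>0$. Then*

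$$\sum_{i=q'+1}^q\big(V_i^2/v_i\big)^a\ge(q/2)^{1+a}\,V_{q'}^a.$$

*Moreover, $V_{q'}\ge q\delta^2/3$ if all $v_i\ge\delta^2$, and $V_{q'}\ge q^2\delta^2/9$ if $\sum_i1/v_i\le\delta^{-2}$.*

*Proof.* Because $v_i/V_i^2\le1/V_{i-1}-1/V_i$, the $q-q'\ge q/2$ numbers $v_i/V_i^2$ with $i>q'$ sum to at most $1/V_{q'}$. Jensen's inequality for $u\mapsto u^{-a}$ gives the first claim. The others follow from $q'\ge q/3$ and the Cauchy–Schwarz inequality. ∎

## 3. Truncated solvers

### 3.1. Algorithms

Algorithm 1 describes the three solvers together. We set $z_k=s_k$ for CR, and $z_k=\bar s_k$ for CG and the hybrid.

---

**Algorithm 1.** Truncated CG, CR, and hybrid for (2).

**Require:** $H$, $g$, $\Delta>0$, $0<\delta\le\frac12\|g\|$

For $k=1,2,\dots$

1. Compute $Hr_{k-1}$ and $\zeta_{k-1}$.
2. *Curvature exit.* If $\zeta_{k-1}\le0$, return the point $z_{k-1}+\alpha r_{k-1}$, $\alpha>0$, of norm $\Delta$.
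3. Compute $s_k$, $r_k$, $\bar s_k$, and $\bar\nu_k$.
4. *Boundary exit.* If $\|z_k\|\ge\Delta$, return the point of the segment $[z_{k-1},z_k]$ of norm $\Delta$.
5. *Residual exit.*
   - CG: if $\bar\nu_k\le\delta$, return $\bar s_k$.
   - CR: if $\nu_k\le\delta$, return $s_k$.
   - Hybrid: if $\nu_k\le\delta$, return $s_k+\sum_{i<k}\lambda_i(\bar s_i-s_k)$, where $\lambda_i=\delta/(2\sqrt k\,\bar\nu_i)$.

---

The CG variant is Steihaug's method. When $\zeta_{k-1}<0$, we allow CR to return instead any feasible step whose model value is no larger than that of the point in line 2.

With this convention, the CR variant covers Algorithms 5 and 6 of Dahito and Orban (2019) with their curvature tolerance set to zero. Indeed, their search directions satisfy $p_k^THp_k=\zeta_k+\beta_k^2p_{k-1}^THp_{k-1}$, so nonpositive curvature cannot appear along $p_k$ before it appears along $r_k$. If $\zeta_{k-1}=0$, then $p_{k-1}=r_{k-1}$. If $\zeta_{k-1}<0$, they return the point in line 2 or a better feasible point along $p_{k-1}$.

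By (5) and (6), the hybrid only adds the vectors $\bar s_k$ and $\sum_i\bar s_i/\bar\nu_i$ to CR, and needs no additional product. It stops no later than either CG or CR. Its residual exit is a form of residual smoothing (Zhou and Walker (1994)), chosen to retain the decrease that CG has made.

### 3.2. Main properties

Let $\hat s$ be the returned step, $k$ the number of products, and $d=-m(\hat s)$. Let $\ell=\|\hat s\|$ at a residual exit and $\ell=\Delta$ otherwise. We attach three exponents to each solver, with $p=\theta/\omega$:

| | $\omega$ | $\theta$ | $p$ |
|---|---|---|---|
| CG | $2/3$ | $2/3$ | $1$ |
| CR | $1$ | $1$ | $1$ |
| Hybrid | $1$ | $1/2$ | $1/2$ |

**Theorem 1.** *Assume $\|H\|\le1$. Then $\|\hat s\|\le\ell\le\Delta$, and*

$$d\ge\tfrac1{16}\|g\|\min(\|g\|,4\ell),\tag{8}$$

$$d\ge\tfrac14\min\big(\delta\ell,\ \delta^{2-\omega}\ell^\omega\big),\tag{9}$$

$$k\le3+6\,(d/\delta^2)^p,\tag{10}$$

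$$k\le3+3\,(\Delta/\delta)^\theta.\tag{11}$$

*At a residual exit, $\|H\hat s+g\|\le\frac32\delta$ and $d\ge\|g\|^2/16$.*

*Proof.* The freedom granted to CR only increases $d$, so we may ignore it. The earlier iterations did not stop. Hence $\zeta_0,\dots,\zeta_{k-2}>0$, and for $i<k$ we have $\bar\nu_i>\delta$ with CG and $\nu_i>\delta$ with the other two solvers.

At a residual exit of the hybrid, (6) gives $\sum_i\lambda_i\le\delta/(2\nu_{k-1})<\frac12$. Thus $\hat s$ is a convex combination of $s_k,\bar s_0,\dots,\bar s_{k-1}$ in which $s_k$ has weight at least $\frac12$. It is feasible, and its residual norm is at most $\nu_k+\|\sum_i\lambda_i\bar r_i\|\le\frac32\delta$.

By (5), in every case $\hat s=\sum_{i<k}c_ir_i$ with $c_i\ge0$ and $c_i\zeta_i\le\rho_i$. Therefore (4) yields

$$d\ge\tfrac12\sum_{i<k}c_i\rho_i\ge\tfrac12\nu_{k-1}\sum_{i<k}c_i\nu_i\ge\tfrac12\nu_{k-1}\ell.\tag{12}$$

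*Proof of (8).* If $\nu_{k-1}\ge\|g\|/2$, then (12) suffices. Otherwise, let $l\le k-1$ be the first index with $\nu_l<\|g\|/2$. Then $\|s_l\|\ge\|Hs_l\|\ge\|g\|/2$. The coefficients $c_i$ are at least half those of $s_l$, so

$$d\ge\tfrac14\nu_{l-1}\|s_l\|\ge\|g\|^2/16.$$

At a residual exit, $\ell\ge\|H\hat s\|\ge\|g\|-\frac32\delta\ge\|g\|/4$, which proves the last claim of the theorem.

*Proof of (10).* For CG, and for the hybrid at a curvature or boundary exit, (4) and (7) give

$$d\ge-m(\bar s_{k-1})\ge\tfrac12\sum_{i\le k-3}\bar\rho_i.$$

For $k\ge2$, the last sum is at least $(k-2)\delta^2$ with CG. With the hybrid, it is at least $(k-2)^2\delta^2$ by (6) and the Cauchy–Schwarz inequality. For CR, (5) and (7) give $c_i\ge1$ for $i\le k-3$, and so $d\ge(k-2)\delta^2/2$ by (12).

There remains the residual exit of the hybrid with $k\ge2$. Here $\zeta_{k-1}>0$, so (7) gives $-2m(\bar s_i)\ge\sum_{l\le i}\bar\rho_l$ for $1\le i<k$. We use the convexity of $m$ on $K_k$ and Lemma 2 with $q=k$, $v_{i+1}=\bar\rho_i$, and $a=\frac12$:

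$$d\ge-\sum_{i<k}\lambda_im(\bar s_i)\ge\frac{\delta}{4\sqrt k}\Big(\frac k2\Big)^{3/2}\frac{k\delta}3\ge\frac{k^2\delta^2}{36}.$$

*Proof of (9).* For CR and the hybrid, (12) gives $d\ge\delta\ell/2$. For CG, (6) only gives $\nu_{k-1}>\delta/\sqrt k$, so

$$d\ge\delta\ell/(2\sqrt k).\tag{13}$$

This suffices if $k\le2$. If $k\ge3$, we showed above that $d\ge k\delta^2/6$. Multiplying by the square of (13) gives $d^3\ge\delta^4\ell^2/24$.

*Proof of (11).* For CR, (3), (5), and (7) give

$$\Delta>\frac{r_{k-1}^Ts_{k-1}}{\nu_{k-1}}=\nu_{k-1}\sum_{i<k-1}\frac{\rho_i-\rho_{k-1}}{\zeta_i}\ge(k-2)\delta.$$

For the other solvers, we may assume $q:=k-2\ge2$. By (5), (6), and (7),

$$\bar r_l^T\bar s_q=\sum_{l\le i<q}\rho_i^2/\zeta_i\ge\sum_{l\le i<q}\bar\rho_i\qquad(l<q).$$

Expand $\bar s_q$ in the orthogonal basis $\bar r_0,\dots,\bar r_{q-1}$, and apply Lemma 2 with $a=1$ to $\bar\rho_{q-1},\dots,\bar\rho_0$ in this order. We obtain $\|\bar s_q\|^2\ge q^3\delta^2/12$ for CG and $\|\bar s_q\|^2\ge q^4\delta^2/36$ for the hybrid. Since $\|\bar s_q\|<\Delta$, (11) follows. ∎

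## 4. Complexity analysis

Algorithm 2 is the basic trust-region method. Each iteration uses one evaluation of $f$ and at most one of $\nabla f$.

---

**Algorithm 2.** Trust-region method for (1).

**Require:** $x_0$, $\Delta_0>0$, $\epsilon>0$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$

For $j=0,1,\dots$, while $g_j=\nabla f(x_j)$ satisfies $\|g_j\|>\epsilon$:

1. Choose $\delta_j>0$ and compute $\hat s_j$ by Algorithm 1 with $\nabla^2f(x_j)$, $g_j$, $\Delta_j$, and $\delta_j$.
2. Compute $\sigma_j=(f(x_j)-f(x_j+\hat s_j))/d_j$, where $d_j$ is the model decrease.
3. If $\sigma_j<\eta_1$ (*unsuccessful*), set $x_{j+1}=x_j$ and $\Delta_{j+1}=\gamma_1\Delta_j$.
4. Otherwise (*successful*), set $x_{j+1}=x_j+\hat s_j$. Set $\Delta_{j+1}=\Delta_j$ if $\sigma_j<\eta_2$, and choose $\Delta_{j+1}\in[\Delta_j,\gamma_2\Delta_j]$ if $\sigma_j\ge\eta_2$.

---

Fix $0<\tau\le\frac12$, $\kappa>0$, and $0\le t\le\frac12$, and let $\varphi(u)=\min(\tau u,\kappa u^{1+t})$. We refer to the following assumptions.

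- **A1.** On $\mathbb R^n$, $\|\nabla^2f\|\le M$ and $\nabla^2f$ is $L$-Lipschitz. Moreover, $f(x_0)-\inf f\le F$.
- **A2.** $\varphi(\epsilon)\le\delta_j\le\varphi(\|g_j\|)$ for all $j$.
- **A3.** $\Delta_{j+1}\le\max(\Delta_j,\gamma_2\|\hat s_j\|)$ for all $j$.
- **A4.** $\delta_j\le\tau\min_{i\le j}\|g_i\|$ for all $j$.

Dahito and Orban use $\delta_j=\varphi(\|g_j\|)$ with $\tau=0.1$, $\kappa=1$, and $t=\frac12$. Assumption A3 holds, for example, if the radius is enlarged only when the step is on the boundary. Their implementation does not impose A3, so our upper bound on products does not cover it. Our other bounds do not depend on A3.

Replacing $f(x)$ with $(L^2/M^3)f(Mx/L)$ rescales the iterates and changes only $F$, $\Delta_0$, $\epsilon$, and $\kappa$. We therefore take $M=L=1$. Define

$$\delta_*=\varphi(\epsilon),\qquad D=\begin{cases}\max(\epsilon^2,\delta_*^{12/7})&\text{for CG,}\\ \max(\epsilon^2,\delta_*^{3/2})&\text{for CR and the hybrid,}\end{cases}\qquad\ell_*=D^{1/3}.$$

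Since $\delta_*\asymp\epsilon^{1+t}$, the entries of Table 1 are the exponents of $1/D$ and of $(D/\delta_*^2)^p/D$.

**Theorem 2.** *Let A1 hold with $M=L=1$, and let A2 hold. There is a constant $C$, depending only on $\eta_1$, $\gamma_1$, $\gamma_2$, and $t$, such that the following holds for all $\epsilon$ below a threshold independent of $n$ and $f$.*

1. *Algorithm 2 performs at most $CF/D$ iterations if $t>0$ or A4 holds, and at most $CF\log(1/\epsilon)/D$ iterations otherwise.*
2. *Under A3, it performs at most $C(F/D)(D/\delta_*^2)^p$ products.*

*Proof.* We take $\epsilon\le1$, so that $D\le\epsilon^{3/2}$ and $\ell_*^2\le\epsilon$. We first claim that

$$d_j\ge\tfrac1{16}D\min(1,\ell_j/\ell_*).\tag{14}$$

If $D=\epsilon^2$, this follows from (8) and $\epsilon\le\ell_*$. Otherwise, $D=\delta_*^{2-\omega}\ell_*^\omega\le\delta_*\ell_*$, and it follows from (9).

*The radius.* At an unsuccessful iteration, Taylor's theorem gives $(1-\eta_1)d_j<\ell_j^3/6$. By (14), $\ell_j>c_1\ell_*$, where $c_1=\frac12\sqrt{1-\eta_1}$. Hence, for small $\epsilon$,

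$$\Delta_j\ge\gamma_1c_1\ell_*\quad\text{for all }j.\tag{15}$$

*Productive and idle iterations.* Let $c_2=\gamma_1c_1/\gamma_2<\frac12$. Call a successful iteration *productive* if $d_j\ge c_2D/16$, and *idle* otherwise. Similar splittings are used for regularized Newton methods by Mishchenko (2023) and Zeng, Zhang, and He (2026). The $d_j$ of successful iterations sum to at most $F/\eta_1$, so there are $O(F/D)$ productive iterations.

At an idle iteration, (14) and (15) give $\ell_j<c_2\ell_*\le\Delta_j/\gamma_2$. The step therefore comes from a residual exit, and under A3 the radius is unchanged. Theorem 1 and Taylor's theorem give

$$\|g_j\|<\sqrt D\le\epsilon^{3/4},\qquad\|g_{j+1}\|\le\tfrac32\delta_j+\tfrac12\ell_j^2\le\tfrac32\delta_j+\tfrac18\epsilon.\tag{16}$$

Unless the algorithm stops at $x_{j+1}$, it follows that

$$\|g_{j+1}\|\le\tfrac{12}7\delta_j\le\tfrac67\|g_j\|.\tag{17}$$

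*Iterations.* Call a *run* a maximal sequence of idle iterations with no productive iteration between them. There are $O(F/D)$ runs. Unsuccessful iterations do not change the gradient, so by (16) and (17), each run has length $O(\log(1/\epsilon))$.

If $t>0$, each idle iteration satisfying (17) reduces the gradient norm by a factor of at most $\frac{12}7\kappa\epsilon^{3t/4}$, which is below $\epsilon^{t/2}$ for small $\epsilon$. A run then has length at most $1+1/(2t)$.

Under A4, each such iteration reduces $\min_{i\le j}\|g_i\|$ by a factor of at most $\frac67$. Because $\|g_0\|\le\sqrt{2F}$, there are then $O(\log(1/\epsilon))$ idle iterations in all.

Finally, by (15), the numbers $N_u$ and $N_s$ of unsuccessful and successful iterations satisfy $\gamma_1^{N_u}\gamma_2^{N_s}\Delta_0\ge\gamma_1c_1\ell_*$. This proves part 1.

*Products.* Let $P=(F/D)(D/\delta_*^2)^p$. Since $D/\delta_*^2\ge\delta_*^{-2/7}$, the number of iterations is $o(P)$. We may therefore ignore the additive constants in (10) and (11).

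Because $p\le1$,

$$\sum_{j\text{ productive}}(d_j/\delta_*^2)^p\le\delta_*^{-2p}(c_2D/16)^{p-1}F/\eta_1=O(P).\tag{18}$$

By (10), this accounts for the productive iterations.

Within a run, number the iterations backward, with the last one numbered $0$. By (17), the one numbered $i\ge1$ has $\delta_j\ge\frac7{12}(\frac76)^{i-1}\epsilon$. The last one has $\delta_j\ge\delta_*$. Thus the sum of $(d_j/\delta_j^2)^p$ over a run is $O((D/\delta_*^2)^p)$, and the idle iterations contribute $O(P)$.

Under A3, $\Delta_j^\theta$ increases only at productive iterations, and then by at most $(\gamma_2\ell_j)^\theta$. It decreases by $(1-\gamma_1^\theta)\Delta_j^\theta$ at unsuccessful iterations. Therefore

$$(1-\gamma_1^\theta)\sum_{j\text{ unsuccessful}}(\Delta_j/\delta_*)^\theta\le(\Delta_0/\delta_*)^\theta+\gamma_2^\theta\sum_{j\text{ productive}}(\ell_j/\delta_*)^\theta.$$

The first term on the right is $o(P)$ because $\theta<2p$. By (9), $(\ell_j/\delta_*)^\theta\le1+(4d_j/\delta_*^2)^p$, so the second is $O(P)$ by (18). With (11), this accounts for the unsuccessful iterations. ∎

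The next result gives two practical tolerances. The second adds a floor to the usual rule, as Kelley (1995) does to prevent oversolving.

**Corollary 1.** *Let A1 hold. Let either $\delta_j=\tau\min_{i\le j}\|g_i\|$, or $\delta_j=\max(\tau\epsilon,\varphi(\|g_j\|))$ with $t>0$. As $\epsilon\to0$, Algorithm 2 performs $O(FL^{1/2}\epsilon^{-3/2})$ iterations with CR or the hybrid, and $O(FM^{3/7}L^{2/7}\epsilon^{-12/7})$ with CG. Under A3, the hybrid uses $O(FM^{1/2}L^{1/4}\epsilon^{-7/4})$ products. The constants depend only on the parameters of the algorithm.*

*Proof.* Both rules satisfy A2 with $\varphi(u)$ replaced by $\tau u$, and the first satisfies A4. With the second, (16) shows that an idle iteration with $\delta_j=\tau\epsilon$ ends the algorithm. The other idle iterations are counted as in the case $t>0$ above. It remains to undo the scaling, which multiplies $F$ by $L^2/M^3$ and $\epsilon$ by $L/M^2$. ∎

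## 5. Sharpness

We continue with $M=L=1$.

**Theorem 3.** *Fix $F$, $\varphi$, the parameters of Algorithm 2, and one of the three solvers. There is $c>0$ such that, for every sufficiently small $\epsilon$, the following problems exist.*

1. *A problem satisfying A1 on which every execution satisfying A2 performs at least $c/D$ iterations.*
2. *A problem satisfying A1 on which every such execution performs at least $c\,(D/\delta_*^2)^p/D$ products.*

*The dimensions of these problems may depend on $\epsilon$.*

We first reduce Theorem 3 to the construction of one subproblem that can be made to recur.

### 5.1. From a subproblem to an objective

Let $\delta^*=\varphi(2\epsilon)$, so that $\delta_*\le\delta^*\le4\delta_*$ and $\delta^*\le\epsilon$. Call a radius *reachable* if it equals $\gamma_1^i\Delta_0$ for an integer $i\ge0$ and is at most $\min(1,F^{1/3})$. For all sufficiently small $u>0$, the interval $[u,u/\gamma_1]$ contains a reachable radius.

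Given $c_0>0$, a *cycle* of radius $\Delta$ consists of symmetric matrices $H$ and $B$, an orthogonal matrix $J$, vectors $b$, $y$, $w$, and a scalar $h\ge\Delta/2$, with the following properties.

- **C1.** $0\preceq B\preceq\frac12I$, $JB=BJ$, $\|w\|=1$, $Bw=0$, $Jw=w$, $w^Ty=0$, and $\|b\|=2\epsilon$.
- **C2.** For every tolerance at most $\delta^*$, Algorithm 1 with $H$, $g=-b$, and $\Delta$ stops after $k$ products with $\zeta_{k-1}=0$, and returns $\hat s=Jy-y+hw$.
- **C3.** With $d=-m(\hat s)$,
$$\|H-B\|\le c_0\Delta,\qquad\|b+By\|\le c_0\Delta^2,\qquad\max(y^TBy,\ d)\le c_0\Delta^3.$$

**Lemma 3.** *There is $c_0>0$, depending only on $\gamma_1$, with the following property. Given a cycle of reachable radius, there is a problem satisfying A1 on which every execution of Algorithm 2 satisfying A2 performs at least $F/(4d)$ iterations with $k$ products each.*

*Proof.* Add one dimension, spanned by a unit vector $w'$, and set $Hw'=Bw'=0$ and $Jw'=w'$. Let $Q_0$ exchange $w$ and $w'$ and fix their orthogonal complement. Let $Q_i=J^i$ for $i\ge1$.

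Put $\eta=(\eta_1+\eta_2)/2$ and $N=\lfloor F/(2d)\rfloor-1$. If $c_0\le\frac18$, then $d\le F/8$, and so $N\ge F/(4d)$. Define

$$x_0=y,\qquad x_i=J^iy+hw'+(i-1)hw\quad(1\le i\le N).$$

Here $i$ counts accepted steps. We have $x_{i+1}=x_i+Q_i\hat s$, and the points are at least $h$ apart. We construct $f$ so that

$$f(x_i)=-i\eta d,\qquad\nabla f(x_i)=-Q_ib,\qquad\nabla^2f(x_i)=Q_iHQ_i^T.\tag{19}$$

Let $\psi$ be smooth and nondecreasing, with $\psi(u)=u$ for $u\le N$ and $\psi\le N+1$. Choose it so that its first three derivatives are bounded by an absolute constant. Set

$$\bar f(x)=\tfrac12x^TBx-\eta d\,\psi(w^Tx/h).$$

At $x_i$, the data (19) exceed the value, gradient, and Hessian of $\bar f$ by

$$-\tfrac12y^TBy-\eta d\min(i,1),\qquad-Q_i(b+By)+(\eta d/h)w,\qquad Q_i(H-B)Q_i^T.$$

By C3, these have norms at most $2c_0\Delta^3$, $3c_0\Delta^2$, and $c_0\Delta$. Let $\pi_i$ be the quadratic with this value, gradient, and Hessian at $x_i$.

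Let $\chi$ be a fixed smooth function on $\mathbb R$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. With $R=\min(\frac15,1/\gamma_1-1)\Delta$, define

$$f(x)=\bar f(x)+\sum_{i=0}^N\chi\big(\|x-x_i\|^2/R^2\big)\,\pi_i(x).$$

The terms of the sum have disjoint supports, so (19) holds. By the product rule, there is $C_0$, depending only on $\gamma_1$ and not on the dimension, such that

$$|f-\bar f|\le C_0c_0\Delta^3,\qquad\|\nabla^2f-B\|\le C_0c_0\Delta,\qquad\|\nabla^3f\|\le C_0c_0.$$

Take $c_0\le1/(2C_0)$. Then $\|\nabla^2f\|\le1$, the Hessian is $1$-Lipschitz, and $f\ge-(N+1)d-F/2\ge-F$. Thus A1 holds.

We now follow Algorithm 2. At every $x_i$, the gradient has norm $2\epsilon$, so the tolerance is at most $\delta^*$.

Suppose the algorithm is at $x_0$ with a radius $\Delta'\ge\Delta/\gamma_1$. By C2, the solver again ends with a curvature exit. The step has norm $\Delta'$, and it is orthogonal to $w$ by the choice of $Q_0$. The trial point is therefore at distance $\Delta'$ from $x_0$, at least $\Delta'-\Delta\ge R$ from $x_1$, and at least $h$ from every other $x_i$. At that point, $f=\bar f\ge0=f(x_0)$, and the step is rejected.

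The radius thus decreases to $\Delta$. From then on, the step at $x_i$ is $Q_i\hat s$, it costs $k$ products, and its ratio is $\eta\in(\eta_1,\eta_2)$. The step is accepted and the radius is unchanged, until $x_N$ is reached. ∎

We fix this $c_0$ for the rest of the section.

### 5.2. A cycle for CG and the hybrid

We use a chain of length $q$, on which the gradient moves from one end to the other and back. Let $c_3\in(0,1]$ be a constant chosen below, and set

$$q=\lfloor c_3D/\delta_*^2\rfloor,\quad a=2\delta^*\quad\text{for CG},\qquad q=\lfloor\sqrt D/\delta_*\rfloor,\quad a=2\delta^*\sqrt q\quad\text{for the hybrid.}$$

In both cases $q\to\infty$, $q\asymp(D/\delta_*^2)^p$, and $qa^2=O(D)$.

Let $e_0,\dots,e_q$ be the coordinate vectors of $\mathbb R^{q+1}$. Put $a_0=a_q=2\epsilon$, $a_i=a$ for $0<i<q$, and $\mu_i=8\max(a_i,a_{i+1})^2$. Define

$$H=B=\sum_{i<q}\mu_i^{-1}(a_ie_i-a_{i+1}e_{i+1})(a_ie_i-a_{i+1}e_{i+1})^T,\qquad b=2\epsilon e_0.$$

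Then $0\preceq B\preceq\frac12I$, and $B$ commutes with the reversal $J:e_i\mapsto e_{q-i}$. The vectors $u_i=\sum_{l\le i}e_l/a_l$ satisfy

$$Bu_i=(a_ie_i-a_{i+1}e_{i+1})/\mu_i\quad(i<q),$$

and the kernel of $B$ is spanned by $w=u_q/\|u_q\|$.

We have $K_i=\operatorname{span}\{e_0,\dots,e_{i-1}\}$, so $B$ is positive definite on $K_q$. For $i\le q$, the vector $\sum_{l<i}\mu_lu_l\in K_i$ has residual $a_ie_i\perp K_i$. It is therefore $\bar s_i$. Lemma 1 now gives

$$\bar\nu_i=a_i,\qquad r_i=\rho_iu_i,\qquad\rho_i^2/\zeta_i=\mu_i\ \ (i<q),\qquad\zeta_q=0,\qquad\frac1{\rho_q}=\frac1{2\epsilon^2}+\frac{q-1}{a^2}.$$

For CG, all $\bar\nu_i\ge2\delta^*$, and $\nu_q\asymp\delta_*/\sqrt q$. For the hybrid, $1/\rho_q<3/(2\delta^*)^2$, so all $\nu_i>\delta^*$, and $\nu_q\asymp\delta_*$. In neither case does a residual exit occur. By the definition of $D$, both cases satisfy $\nu_q=O(\ell_*^2)$.

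Let $S=\sum_{i<q}\mu_i\le64\epsilon^2+8qa^2$, so that $S=O(D)$ uniformly in $c_3$. Since $\|u_i\|\le1/\nu_q$, we have $\|\bar s_q\|\le S/\nu_q$.

For the hybrid, $S/\nu_q=O(D/\delta_*)\to0$. For CG, $S/\nu_q=O(\sqrt{c_3}\,D^{3/2}/\delta_*^2)$, and $D^{3/2}/\delta_*^2$ is bounded because $t\le\frac12$. We fix $c_3$ small enough that, for any constant $K$ and all small $\epsilon$, there is a reachable

$$\Delta\in[u,u/\gamma_1],\qquad u=\max(2S/\nu_q,\ K\ell_*).$$

The solver then stops after $k=q+1$ products and returns $\hat s=\bar s_q+\alpha w$ with $0<\alpha\le\Delta$.

Let $-y$ be the component of $s_q$ orthogonal to $w$. Then $b+By=r_q=\nu_qw$, and hence

$$B(Jy-y)=b-Jb=B\bar s_q.$$

Thus $Jy-y$ is the component of $\bar s_q$ orthogonal to $w$, and its norm is at most $\Delta/2$. Since $w^T\hat s>0$, we obtain $\hat s=Jy-y+hw$ with $h\ge\Delta/2$. This proves C1 and C2.

By (4) and (5),

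$$y^TBy=s_q^TBs_q\le S\le\tfrac12\nu_q\Delta,\qquad d=\tfrac12S+\alpha\nu_q\le2\nu_q\Delta.$$

Hence C3 holds as soon as $\nu_q\le c_0\Delta^2/2$. This is true for large $K$ because $\nu_q=O(\ell_*^2)$.

Finally, $d=O(S+\nu_q\ell_*)=O(D)$ and $k\asymp(D/\delta_*^2)^p$. Lemma 3 proves both parts of Theorem 3 for CG and the hybrid.

### 5.3. Two cycles for CR

Let $a=\frac32\delta^*$ and $G=(4\epsilon^2-a^2)^{1/2}>0$. Again, $K$ is a large constant.

*Iterations.* Let $e_1,e_2,w$ be an orthonormal basis of $\mathbb R^3$, and take a reachable $\Delta\in[K\ell_*,K\ell_*/\gamma_1]$. Set $\xi=(\Delta^2-4G^2)^{1/2}$ and $\beta=\arcsin(2G/\xi)$. Since $\epsilon/\Delta\to0$, we have $\xi/\Delta\to1$ and $\beta\to0$. Define

$$v=\cos\beta\,w+\sin\beta\,e_2,\qquad v'=\cos\beta\,e_2-\sin\beta\,w,\qquad b=Ge_1+av,$$

$$B=\tfrac12(e_1e_1^T+e_2e_2^T),\qquad H=B-\tfrac12\sin^2\!\beta\;vv^T-\frac{a\cos\beta}{\xi}\big(e_1v'^T+v'e_1^T\big).$$

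Direct computation gives $Hv=(G\cos\beta/\xi)v'$ and $Hb=\frac12Ge_1$. Hence $\zeta_0>0$, $s_1=2b$, $r_1=av$, and $\zeta_1=0$. As $a>\delta^*$, CR returns

$$\hat s=2Ge_1+\xi v=2G(e_1+e_2)+\xi\cos\beta\,w,\qquad d=G^2+a\xi.$$

Let $J$ exchange $e_1$ and $-e_2$ and fix $w$, and let $y=-2Ge_1$. Then C1 and C2 hold, and

$$\|H-B\|\le2G^2/\xi^2+a/\xi,\qquad\|b+By\|=a,\qquad y^TBy=2G^2.$$

Because $\epsilon^2\le\ell_*^3$ and $\delta_*\le\ell_*^2$, C3 holds for large $K$, and $d=O(D)$. Lemma 3 proves part 1, with a problem in four variables.

*Products.* Take a reachable $\Delta\in[K\sqrt\epsilon,K\sqrt\epsilon/\gamma_1]$ and let $q=\lfloor\Delta/(16a)\rfloor$. Let $\Lambda$ be diagonal of order $q$, with distinct entries in $[\frac14,\frac12]$. Let $\tilde b\in\mathbb R^q$ have norm $G$ and no zero entry. Define

$$H=B=\operatorname{diag}(\Lambda,0),\quad b=(\tilde b,a),\quad w=(0,1),\quad J=\operatorname{diag}(-I,1),\quad y=(-\tfrac12\Lambda^{-1}\tilde b,\,0).$$

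All residuals have norm at least $a>\delta^*$. A nonzero polynomial of degree less than $q$ cannot vanish at every entry of $\Lambda$. Thus $H$ is positive definite on $K_q$, and $\zeta_i>0$ for $i<q$.

The residual polynomial of degree $q$ that vanishes at those entries is optimal, and gives

$$s_q=(\Lambda^{-1}\tilde b,\ a\operatorname{tr}\Lambda^{-1}),\qquad r_q=aw,\qquad\zeta_q=0.$$

For small $\epsilon$, $\|s_q\|\le4G+4aq\le\Delta/2$. Hence CR stops after $q+1$ products and returns $(\Lambda^{-1}\tilde b,h)=Jy-y+hw$ with $h\ge\Delta/2$. Moreover,

$$\|b+By\|\le2\epsilon,\qquad y^TBy\le G^2,\qquad d\le2G^2+a\Delta,$$

so C3 holds for large $K$ and small $\epsilon$.

Because $t\le\frac12$, we have $d=O(\delta_*\sqrt\epsilon)$, while $q\asymp\sqrt\epsilon/\delta_*$. Lemma 3 gives at least a constant multiple of $\delta_*^{-2}$ products. This proves part 2 and completes the proof of Theorem 3. ∎

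## 6. Discussion

The two stopping tests of a truncated solver favor different methods. The CG residual can remain constant while the CR residual decreases like $k^{-1/2}$. In that case, CG passes an acceptable step and continues to a longer one, on which the model is less reliable. The radius can then remain of order $\epsilon^{4/7}$ instead of $\epsilon^{1/2}$. On the other hand, the CR iterates can approach the boundary at a constant speed, which makes individual subproblems expensive. The hybrid takes the residual test from CR and the boundary test from CG.

The forcing term matters as much as the solver. CR has a better iteration exponent than CG exactly when $t<\frac13$. At $t=\frac12$, which Dahito and Orban (2019) used, the two have the same exponents, so the worst-case orders do not explain the savings that they measured. By Corollary 1 and under A3, adding the floor $\tau\epsilon$ to their tolerance and using the hybrid improves the exponents from $(2,3)$ to $(\frac32,\frac74)$.

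The separation is a large-scale phenomenon. For fixed $n$, we have $k\le n$ in (13), so CG has the same iteration exponent as CR, with a constant that depends on $n$.

Our analysis assumes exact curvature tests, and we have not evaluated the hybrid numerically. We also do not know whether the logarithm in part 1 of Theorem 2 is necessary when $\delta_j=\tau\|g_j\|$.
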